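# Optimal Time and Memory for Reconstructing Brownian Motion

Claude

*Autonomous unpublished manuscript*

## Abstract

Backpropagating through an SDE by the continuous adjoint method requires reconstructing the Brownian path of the forward pass, possibly at new times. The Virtual Brownian Tree does this with no stored data, but with logarithmically many Gaussian samples per query. The Brownian Interval needs one Gaussian per query, but stores every query time. We ask whether a sampler can be cheap in both senses, and find the exchange rate between the two costs.

Let $h$ be the mean step size, $\varepsilon$ the mean-square tolerance, and $B=\log_2(h/\varepsilon)$. Suppose a sampler stores $\mu$ bits and uses $k$ Gaussians per query. First, we construct samplers with $\mu+k\le B+O(1)$ across the whole range of $\mu$. Second, we prove that every sampler which combines its Gaussians linearly has $\mu+k\ge B-O(B^{2/3}\log B)$ on a random grid. This holds uniformly in the number of steps, however many Brownian values are cached. Third, we deduce that no orthonormal system approximates all indicators of intervals $[0,t]$ with $k$ terms to accuracy better than $2^{-k/2-o(k)}$. This is the rate of the Haar system, and gives the sharp exponent in a theorem of Kashin.

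## 1 Introduction

**Brownian reconstruction.** The continuous adjoint method solves an SDE forwards in time, and then a second SDE backwards in time with the same Brownian motion [2]. If either solver is adaptive, the two passes visit different times. The backward pass must therefore sample conditionally on everything seen by the forward pass.

**Two data structures.** The Virtual Brownian Tree of Li et al. [2], building on Gaines and Lyons [3], answers each query by bisecting down to a tolerance $\varepsilon$. It remembers only a seed. The Brownian Interval of Kidger, Foster, Li and Lyons [1] splits at the query times themselves, which makes it exact and considerably faster. Its GPU memory is constant, but its tree of query times grows in CPU memory [1, Appendix E.2].

**Is the tree necessary?** That tree contains no samples. It only says where the solver has been. One might hope to discard it, for example by deriving seeds from the query times, by replacing bisection with a sparser expansion, or by caching a few well-chosen values. We ask how much a sampler must remember about the solver's grid, and how much work it takes to remember less.

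### 1.1 Contributions

To leading order, each bit of information in the grid must either be stored or be paid for with one Gaussian sample.

First, we introduce the *Coarse Brownian Interval*. For any $0\le b\le B$ it stores $b+2$ bits and uses $B-b+2$ Gaussians per query, whilst holding $O(1)$ Brownian values.

Next, we prove a matching lower bound for all linear samplers, exact or approximate. This is our main result. It shows that the Virtual Brownian Tree and the Brownian Interval are the two ends of an asymptotically optimal family. We know of no earlier time–memory lower bound for this problem.

Finally, we specialise to samplers without memory. Here the best earlier bound we know is Kashin's [7], which has the right order but not the sharp constant. We determine that constant.

## 2 Background

### 2.1 Setting

Fix a horizon $T$, a number of forward queries $N$ and a tolerance $\varepsilon$, and let $h=T/N$. After changing $\varepsilon$ by a factor of at most two, we may suppose that $B=\log(h/\varepsilon)$ is an integer. We assume $B\ge2$. All logarithms are to base two, and $H$ denotes Shannon entropy.

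Queries lie in the lattice $\Lambda=\{\varepsilon,2\varepsilon,\dots,T\}$, which has $N2^B$ points. Rounding a real time to $\Lambda$ incurs a mean-square error of at most $\varepsilon$.

A *forward pass* is a list $\tau$ of $N$ distinct points of $\Lambda$, in any order. Its *grid* $\mathcal T$ is the set of those points. A *backward pass* is any list $\tau'$ of points of $\Lambda$.

We treat scalar Brownian motion. For vector noise the same coefficients are applied to each component, and "one Gaussian" means one Gaussian vector.

### 2.2 Linear samplers

We model a splittable random number generator as a countable family of independent standard Gaussians $\xi_j$. Any of them can be regenerated from its index.

**Definition 2.1.** A *linear sampler* assigns to each forward pass $\tau$:

- a finite set $S(\tau)$ of indices, the Gaussians it uses;
- a *record* $M(\tau)$, which is a word in a prefix-free binary code, for example of fixed length;
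- outputs $X_t(\tau)\in V(\tau):=\operatorname{span}\{\xi_j:j\in S(\tau)\}$, for $t\in\tau$.

On a subsequent backward pass $\tau'$ it outputs
$$X'_s(\tau)=U_s+V_s,\qquad s\in\tau'. \tag{1}$$
Here $V_s\in V(\tau)$ is arbitrary, and $U_s$ is a linear combination of the $\xi_j$ whose coefficients depend only on $M(\tau)$, $\tau'$ and $s$.

The sampler has *tolerance* $\varepsilon$ if, for every $(\tau,\tau')$, some extension of the probability space carries a Brownian motion $W$ with
$$\mathbb E|X_t-W_t|^2\le\varepsilon\quad(t\in\tau),\qquad \mathbb E|X'_s-W_s|^2\le\varepsilon\quad(s\in\tau').$$
It is *exact* if these errors vanish.

The term $V_s$ accounts for a cache of values computed on the forward pass. The definition is generous. The cache is unlimited, each pass may see all its queries in advance, and neither repeated use of a Gaussian nor work on the backward pass is charged. The samplers of [1–5] are all linear.

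Given a probability distribution on forward passes, the costs per query are
$$\mu=\frac{\mathbb E|M(\tau)|}{N},\qquad k=\frac{\mathbb E|S(\tau)|}{N}.$$

### 2.3 Related work

**Samplers.** Rackauckas and Nie [5] keep rejected increments on a stack. Jelinčič, Foster and Kidger [4] extend the Virtual Brownian Tree to time integrals of Brownian motion, and compare query-dependent with query-independent samplers. Dyadic bisection also appears in streaming algorithms, as range-summable random variables [6].

**Lower bounds.** Kashin [7] showed that $k$-term approximation of the functions $\mathbf 1_{[0,t]}$ in any orthonormal system has worst-case $L^2$ error at least $C^{-k}$. In our language this is a logarithmic lower bound for one query and no memory. Cheon and Shader [8] showed that Haar-type matrices are sparsest among orthogonal matrices with a full column. Viola [9] showed that sampling the partial sums of $n$ random bits takes $\Omega(\log n/\log\log n)$ word probes per output, even nonlinearly. None of these results involves a stored record.

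**Techniques.** Our use of random signs comes from Hansel's lemma on covering a complete graph by bipartite graphs [11]. We also use the sunflower lemma [12] and a standard regularisation from fractal geometry, as in [15]. Adding disjoint contributions from many scales is familiar from data structure lower bounds [10].

## 3 Coarse Brownian Interval

Fix an integer $0\le b\le B$, and divide $(0,T]$ into $N2^b$ half-open *cells* of length $2^{-b}h$, numbered from zero. We remember only which cells were visited, and place a Virtual Brownian Tree inside each. Kidger et al. [1, Appendix E.2] nest the two structures in the opposite order, to avoid cache misses.

For now, suppose that forward queries increase and backward queries decrease.

**Forward pass.** Start from $r=0$ and $W_0=0$. Suppose that the $i$th query $t$ lies in cell $c_i$.

1. If this cell $(l,r']$ is new, obtain $W_l$ from $W_r$, and then $W_{r'}$ from $W_l$. Use two Gaussian increments indexed by $c_i$. Set $r\leftarrow r'$.
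2. Obtain $W_t$ by bisecting the cell with Brownian bridges, using Gaussians indexed by the midpoints.
3. Append the lowest $b$ bits of $c_i$ to one array. In a second array, of $2N$ bits, set bit number $i+\lfloor c_i/2^b\rfloor$.

Step 3 is the Elias–Fano code [14], which can be scanned in either direction.

**Backward pass.** Extend the final value $W_r$ to $W_T$ with one new Gaussian. Then read the cells in reverse, recovering the values at their endpoints by subtracting the regenerated increments.

A query in a visited cell is answered as in step 2. A query in a gap between visited cells is answered by one new Brownian bridge. This runs from the left end of the gap to the nearest known value on the right.

**Theorem 3.1.** *The Coarse Brownian Interval is exact on $\Lambda$, holds $O(1)$ Brownian values, and has a record of $N(b+2)$ bits. Counting repetitions, it generates at most $N(B-b+2)$ Gaussians on the forward pass. It generates at most $2N+1+N'(B-b+1)$ on a backward pass with $N'$ queries. In particular $\mu+k\le B+4$.*

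*Proof.* The values at the ends of the visited cells and gaps are sums of independent increments with the correct variances. Given these values, Brownian motion is an independent bridge on each cell and gap. Bisection and successive bridging sample these bridges exactly, using disjoint sets of Gaussians. A cell has length $2^{B-b}\varepsilon$, so step 2 takes at most $B-b$ bisections. Both passes need only the ends of the current cell or gap and of the current bisection interval. ∎

**No record.** When $b=0$ we may regard all $N$ cells as visited. Then $\mu=0$ and $k\le B+1$, in any query order.

**Rejected steps.** For general $b$ and queries in any order, replace step 1 by inserting the two cell endpoints into a Brownian Interval, with Gaussians indexed by split points. The backward pass continues the same procedure. The tree is determined by the sorted cells and by its shape, and the shape takes at most $4N+1$ bits. Thus $\mu\le b+7$ and $k\le B-b+3$ in the sense of Definition 2.1.

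## 4 The time–memory lower bound

**Theorem 4.1.** *There is an absolute constant $C$ such that, for all $N\ge1$ and $B\ge2$, every linear sampler with tolerance $\varepsilon$ satisfies*
$$\mu+k\ \ge\ \frac{H(\mathcal T)}N-C\,B^{2/3}\log B \tag{2}$$
*under every distribution on forward passes. If the sampler is exact, then also*
$$\mu+2k+2\log(k+1)+4\ \ge\ \frac{H(\mathcal T)}N. \tag{3}$$

**Optimality.** A uniformly random grid has $H(\mathcal T)=\log\binom{N2^B}{N}\ge NB$. Together with Section 3, this shows that the least number of Gaussians per query achievable with $\mu$ bits per query is
$$\max(B-\mu,0)+O(B^{2/3}\log B).$$
The same formula holds for a random grid and in the worst case.

Inequality (3) is sharper near the Brownian Interval's end of the range. For example, an exact sampler using three Gaussians per query must store at least $B-14$ bits per query.

**A Kraft inequality.** The starting point is that every linear representation of Brownian motion obeys the inequality satisfied by the leaf depths of a binary tree.

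**Lemma 4.2.** *Let $0=t_0<t_1<\dots<t_n$. Let $v_0=0,v_1,\dots,v_n$ lie in the closed span of the $\xi_j$, with $\langle v_i,v_l\rangle=\min(t_i,t_l)$. Let $O$ be a finite set of indices, and let $S_i$ be the set of indices outside $O$ at which $v_i$ has a nonzero coefficient. Put $S_{n+1}=\emptyset$. Then*
$$\sum_{i=0}^n2^{-|S_i\cup S_{i+1}|}\le|O|+1.$$
*In particular, if $|S_i|\le k$ for all $i$, then $n\le(|O|+1)4^k$.*

*Proof.* Let $u_i=v_{i+1}-(1+\eta)v_i$ for $i<n$, and let $u_n=-v_n$. For $i<l<n$,
$$\langle u_i,u_n\rangle=-(t_{i+1}-t_i)+\eta t_i,\qquad\langle u_i,u_l\rangle=\eta\langle u_i,u_n\rangle.$$
So for small $\eta>0$ all pairwise inner products are negative.

Give each index $j$ an independent uniform sign $\sigma_j$. Say that $u_i$ *conforms* if $\sigma_j\langle u_i,\xi_j\rangle\ge0$ for all $j\notin O$. This has probability at least $2^{-|S_i\cup S_{i+1}|}$.

The coordinates outside $O$ contribute nonnegatively to the inner product of two conforming vectors. Hence the restrictions of the conforming vectors to $O$ have pairwise negative inner products. At most $|O|+1$ vectors in $\mathbb R^{|O|}$ can have this property [13]. Taking expectations gives the result. ∎

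**Outline of the proof.** Three things separate Lemma 4.2 from (2).

The lemma pays for both ends of each increment, giving $4^k$ where $2^k$ is needed. We remove this loss by choosing the ends *after* seeing the signs, from the petals of a sunflower.

The lemma also relies on the signs of very small inner products, which approximation errors can change. We therefore work in one window of scales at a time, where the relevant quantities are far above the tolerance. These two steps occupy Appendix A.

Lastly, different queries may share Gaussians. Appendix B handles this by revealing the queries one at a time and placing the Gaussians already paid for in $O$.

## 5 Optimality of the Haar system

For a real orthonormal system $\Phi$, define
$$e_k(\Phi)=\sup_{0\le t\le1}\ \inf_{S\subset\Phi,\ |S|\le k}\operatorname{dist}\big(\mathbf 1_{[0,t]},\operatorname{span}S\big).$$
We allow $\Phi$ to lie in any separable real Hilbert space containing $L^2[0,1]$. Since $\langle\mathbf 1_{[0,s]},\mathbf 1_{[0,t]}\rangle=\min(s,t)$, this includes every expansion $W_t=\sum_ja_j(t)\xi_j$ of Brownian motion.

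The Haar system, which corresponds to Lévy's construction, has $e_k\le2^{-k/2}$.

**Theorem 5.1.** *There is an absolute constant $C'$ such that, for every $\Phi$ and every $k\ge2$,*
$$e_k(\Phi)\ge2^{-k/2-C'k^{2/3}\log k}.$$

*Proof.* Extend $\Phi$ to a basis. Apply Theorem A.5 with $N=1$, $O=\emptyset$ and $v_t=2^{B/2}\mathbf 1_{[0,t2^{-B}]}$. If $e_k(\Phi)<2^{-B/2}$, that theorem gives $B\le k+C_1B^{2/3}\log B$. For large $k$ this fails when $B=k+\lceil4C_1k^{2/3}\log k\rceil$. Smaller $k$ follow by monotonicity, after enlarging $C'$. ∎

Thus the asymptotically optimal base in Kashin's bound $C^{-k}$ is $\sqrt2$.

## 6 Discussion

### 6.1 Consequences for solvers

The lower bound depends on the entropy of the grid, so it places no constraint on fixed-step solvers. Nor does it apply if the backward pass is promised to repeat the forward grid, as with the reversible Heun method [1]. In that case it is the solver which must store or recompute the grid.

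### 6.2 Limitations

Theorem 4.1 covers linear samplers that remain accurate for every backward pass, including a very fine one. It does not cover algorithms that inspect the digits of their samples. The error term in (2) is too large to be informative at floating-point precision, where the explicit bound (3) should be used. We do not know whether it can be reduced to $O(1)$. We assume exact arithmetic and report no timings.

## 7 Conclusion

We have determined, to leading order, the cost of reconstructing Brownian motion by linear methods. One stored bit saves one Gaussian, and together they must account for the $\log_2(h/\varepsilon)$ bits of information in each query time.

## Appendix A. Counting the times that are cheap to sample

### A.1 Notation and definitions

By Brownian scaling we take $\varepsilon=1$, so that $\Lambda=\{1,\dots,N2^B\}$.

We work in a real Hilbert space with a countable orthonormal basis $(\xi_j)$. Write $x(j)=\langle x,\xi_j\rangle$, and let $\Pi_S$ be the projection onto the coordinates in $S$. Let $(v_t)_{t\in\Lambda}$ satisfy $\langle v_s,v_t\rangle=\min(s,t)$. The inner product of two increments is then the length of the overlap of their intervals.

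Given a finite index set $O$ and an integer $k\ge0$, call $t$ *$(O,k)$-cheap* if there is a set $S_t$, disjoint from $O$, with
$$|S_t|\le k,\qquad\|v_t-\Pi_{O\cup S_t}v_t\|\le B. \tag{4}$$
The slack of $B$ on the right will be used in Appendix B.

For a sequence of signs $\sigma$, write $x\preceq_\sigma y$ if $\sigma_j(y(j)-x(j))\ge0$ for all $j$.

Throughout this appendix, $B$ exceeds a sufficiently large absolute constant, and
$$w=\lceil B^{1/3}\rceil,\qquad A=\lceil B/w\rceil,\qquad G=(w+1)!\,2^{(w+1)^2}.$$
In particular $4G(w+1)\le2^{2w^2}$ and $32B\le2^w$. Constants in $O(\cdot)$ are absolute.

We use the sunflower lemma [12] in the following form. Among more than $p!(q-1)^p$ distinct sets of size $p$, there are $q$ whose pairwise intersections all equal one set, called the *kernel*.

### A.2 Ordered pairs of sparse vectors

A fixed pair of vectors with $\kappa$ nonzero coordinates each may be ordered with probability only $4^{-\kappa}$. A long sequence does better.

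**Lemma A.1.** *Let $1\le\kappa\le w$, and let $y_1,\dots,y_G$ each have at most $\kappa$ nonzero coordinates. There is a nonempty $\Gamma\subset\{1,\dots,G\}$ such that, for independent uniform signs,*
$$\mathbb P\big(y_s\preceq_\sigma y_t\text{ for some }s<t\text{ in }\Gamma\big)\ge\tfrac16\,2^{-\kappa}|\Gamma|.$$

*Proof.* Pad each support to size $\kappa+1$ with dummy elements private to it. The sunflower lemma gives $2^{\kappa+1}$ of the vectors whose supports pairwise intersect in a kernel $F$. Since $F$ contains no dummy, $|F|\le\kappa$. Let $L$ be the earlier half of their labels and $R$ the later half.

For each $j\in F$ in turn, we halve both $L$ and $R$. Sort the values $y_s(j)$, $s\in L$, as $x_1\le\dots\le x_{2u}$. Sort the values $y_t(j)$, $t\in R$, as $x'_1\le\dots\le x'_{2u}$.

- If $x_u\le x'_{u+1}$, keep the lower half of $L$ and the upper half of $R$, and put $\theta_j=1$.
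- Otherwise $x_{u+1}>x'_u$. Keep the other two halves, and put $\theta_j=-1$.

At the end $|L|=|R|=2^p$, where $p=\kappa-|F|$. Moreover $\theta_j(y_t(j)-y_s(j))\ge0$ for all $s\in L$, $t\in R$ and $j\in F$. Let $\Gamma=L\cup R$.

Say that $t\in R$ succeeds if $\sigma_jy_t(j)\ge0$ for all $j\notin F$. Say that $s\in L$ succeeds if $\sigma_jy_s(j)\le0$ for all $j\notin F$. Outside $F$ the supports are disjoint and have size at most $p$. So these events have probability at least $2^{-p}$, and are independent of each other and of $\sigma|_F$.

If $\sigma|_F=\theta$ and each side has a success, we obtain an ordered pair. This has probability at least
$$2^{-|F|}(1-e^{-1})^2\ge\tfrac13\,2^{-|F|}=\tfrac16\,2^{-\kappa}|\Gamma|.\qquad∎$$

### A.3 A stable bound for obtuse vectors

The next lemma replaces the last step of Lemma 4.2.

**Lemma A.2.** *Let $e_1,\dots,e_Z$ be orthogonal, and let $Q$ be an orthogonal projection of rank $r$. Suppose that $\|e_i\|\le L$ and $\|Qe_i\|\ge\gamma>0$. Suppose that $(I-Q)e_i=\rho_i+z_i$, where $\|z_i\|\le\delta\le L$. Suppose that all $\langle\rho_i,\rho_l\rangle$ are nonnegative, and that for each $i$ at most $D$ of them are nonzero, where $D\ge1$. If $4DL\delta\le\gamma^2$, then $Z\le4r$.*

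*Proof.* Let $\eta=L\delta/\gamma^2$, so that $\eta D\le1/4$. For $i\ne l$, orthogonality gives
$$\langle Qe_i,Qe_l\rangle=-\langle\rho_i,\rho_l\rangle-E_{il},\qquad E_{il}:=\langle z_i,(I-Q)e_l\rangle+\langle\rho_i,z_l\rangle. \tag{5}$$
Since $\|\rho_i\|\le2L$, we have $|E_{il}|\le3L\delta$. The Gram matrix of the $\rho_i$ has row sums, and hence operator norm, at most $4DL^2$. Together with Bessel's inequality for the $e_l$, this gives
$$\sum_{i,l}E_{il}^2\le2Z(L^2\delta^2+4DL^2\delta^2)\le10ZDL^2\delta^2.$$

Let $g_i=Qe_i/\|Qe_i\|$ and $c_{il}=\langle g_i,g_l\rangle$. By (5), $c_{il}\le3\eta$ for $i\ne l$. Let
$$J_i=\{l:\langle\rho_i,\rho_l\rangle>0\text{ and }c_{il}<0\},$$
so that $|J_i|\le D$. For $l\notin J_i\cup\{i\}$, equation (5) gives $|c_{il}|\le|E_{il}|/\gamma^2$.

For the remaining terms, put $\Sigma_i=\sum_{l\in J_i}c_{il}^2$. Then
$$\Sigma_i^2=\Big\langle g_i,\sum_{l\in J_i}|c_{il}|g_l\Big\rangle^2\le\Big\|\sum_{l\in J_i}|c_{il}|g_l\Big\|^2\le\Sigma_i+3\eta\Big(\sum_{l\in J_i}|c_{il}|\Big)^2\le(1+3\eta D)\Sigma_i.$$
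Hence $\sum_{i,l}c_{il}^2\le Z(2+3\eta D+10\eta^2D)\le4Z$.

The symmetric matrix $(c_{il})$ has trace $Z$ and rank at most $r$. Applying Cauchy–Schwarz to its eigenvalues gives $Z^2\le4rZ$. ∎

### A.4 Regularising the set of times

Fix $O$ and $k\le B$. Let $P$ be the set of $(O,k)$-cheap times, assumed nonempty, and fix a set $S_t$ for each $t\in P$.

For $0\le a\le A$, an *$a$-cell* is an interval $(i2^{aw},(i+1)2^{aw}]$ with $i$ an integer. It is *occupied* if it meets $P$.

We prune $P$ for $a=0,1,\dots,A-1$ in turn. Classify each occupied $(a+1)$-cell by the integer part of the logarithm of its number of occupied $a$-cells. There are $w+1$ classes. Keep the class $\beta_a$ containing the most points, and in each of its cells keep exactly $2^{\beta_a}$ occupied $a$-cells.

Only whole $a$-cells are removed at stage $a$, and by induction they all contain equally many points. So each stage loses a factor of at most $2(w+1)$. The number $n$ of remaining points therefore satisfies
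$$\log|P|\le\log n+A\log(2w+2). \tag{6}$$

From now on we use only the remaining points. Every occupied $a$-cell contains the same number $\Delta_a$ of them, with $\Delta_0=1$ and $\Delta_{a+1}=2^{\beta_a}\Delta_a$. There are $n_a=n/\Delta_a$ occupied $a$-cells, and $n_A\le N$.

Write $a'=\lceil0.9a\rceil$. Call a level $a<A$ *good* if $a\ge10$ and $\Delta_a\ge2^{2w^2}\Delta_{a'}$. Otherwise call it *bad*.

**Lemma A.3.** *The sum of $\beta_a$ over the bad levels is $O(w^2\log B)$.*

*Proof.* The levels below 10 contribute at most $10w$. If $a\ge10$ is the largest bad level, then $\beta_{a'}+\dots+\beta_a\le2w^2+w$. Discard the levels from $a'$ upwards and repeat. The next bad level is less than $0.9a$, so there are $O(\log A)$ rounds. ∎

### A.5 Local and global estimates

The *degree* of an index $j$ is the number of remaining points $t$ with $j\in S_t$. We say that $j$ *belongs to level $a$* if its degree lies in $(\Delta_a,\Delta_{a+1}]$. Let $\kappa_a$ be the average, over $t$, of the number of indices in $S_t$ that belong to level $a$. These degree ranges are disjoint, so
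$$\sum_{a<A}\kappa_a\le k. \tag{7}$$

**Theorem A.4 (Local estimate).** *At every good level,*
$$|O|+n_a\le B^3\,2^{\kappa_a}\big(|O|+n_{a+1}\big).$$

*Proof.* Since $n_a\le2^wn_{a+1}$, we may suppose that $\kappa_a<w$. Let $\kappa=\lfloor\kappa_a\rfloor+1\le w$.

*Step 1: many ordered pairs.* Let $y_t$ be the projection of $v_t$ onto those indices of $S_t$ that belong to level $a$. Call $t$ *usable* if there are at most $\kappa$ such indices. By Markov's inequality, at least $n/(w+1)$ points are usable.

Suppose that some $a$-cell contains at least $2G\Delta_{a'}$ usable points not yet assigned to a group. They meet at least $2G$ different $a'$-cells. Taking one point from every second such cell gives $G$ points at mutual distances at least $2^{0.9aw}$. Apply Lemma A.1 to their vectors $y_t$, in time order, and make the resulting set $\Gamma$ a group. Repeat for as long as possible.

The number of usable points left over is at most
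$$2G\Delta_{a'}n_a\le2Gn\,2^{-2w^2}\le\frac n{2(w+1)}.$$
So the groups cover at least $n/(2(w+1))$ points. By linearity of expectation, there is a $\sigma$ for which at least
$$Y=\frac{2^{-\kappa}n}{12(w+1)}$$
groups contain a pair $s<t$ with $y_s\preceq_\sigma y_t$. Fix this $\sigma$, and take one pair $(s_i,t_i)$ from each such group. These pairs are disjoint.

*Step 2: the common indices.* Enlarge $O$ to a set $O'$ by adding:

- every index of degree greater than $\Delta_{a+1}$;
- the sets $S_t$ for the first and last point $t$ of each occupied $(a+1)$-cell.

The degrees sum to at most $kn$, so there are at most $kn_{a+1}$ indices of the first kind. Thus $|O'|\le|O|+3Bn_{a+1}$. Put $Q=\Pi_{O'}$ and $R_i=(S_{s_i}\cup S_{t_i})\setminus O'$.

*Step 3: thinning.* Say that pairs $i\ne l$ *meet* if $R_i\cap R_l\ne\emptyset$. Say that they *clash* if they lie in the same $a$-cell, or if $R_i\cap R_l$ contains an index of degree at most $\Delta_a$. Each pair clashes with at most $3B\Delta_a$ others, and meets at most $2B\Delta_{a+1}\le2B\,2^w\Delta_a$ others.

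Select each pair independently with probability $q=1/(12B\Delta_a)$. Discard a selected pair if it clashes with a selected pair, or if it meets at least $2^w$ selected pairs. Conditional on its selection, each of these events has probability at most $1/4$, by Markov's inequality. So for some outcome the number $Z$ of surviving pairs satisfies
$$Z\ge\frac{qY}2=\frac{2^{-\kappa}n_a}{288B(w+1)}. \tag{8}$$

*Step 4: applying Lemma A.2.* For the surviving pairs let $e_i=v_{t_i}-v_{s_i}$. The pairs lie in different $a$-cells, so the $e_i$ are orthogonal, and
$$2^{0.9aw}\le\|e_i\|^2\le2^{aw}.$$
Let
$$\rho_i=(I-Q)\big(\Pi_{S_{t_i}}v_{t_i}-\Pi_{S_{s_i}}v_{s_i}\big).$$
This vector is supported in $R_i$. By (4), we have $\|(I-Q)e_i-\rho_i\|\le2B$.

For $i\ne l$, every $j\in R_i\cap R_l$ belongs to level $a$, because the pairs do not clash and $j\notin O'$. At such an index, $\sigma_j\rho_i(j)=\sigma_j(y_{t_i}(j)-y_{s_i}(j))\ge0$, and likewise for $l$. Hence $\langle\rho_i,\rho_l\rangle\ge0$. For each $i$ at most $2^w$ of these inner products are nonzero, counting $l=i$.

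It remains to bound $\|Qe_i\|$ from below. Let $f$ be the increment of $v$ between the first and last points of the $(a+1)$-cell containing pair $i$. Then $\|f\|^2\le2^{(a+1)w}$, and Step 2 gives $\|(I-Q)f\|\le2B$. Therefore
$$\|e_i\|^2=\langle e_i,f\rangle\le\|Qe_i\|\,\|f\|+2B\|e_i\|.$$
Since $\|e_i\|\ge2^{4.5w}\ge4B$, it follows that
$$\|Qe_i\|^2\ge\frac{\|e_i\|^4}{4\|f\|^2}\ge2^{0.8aw-w-2}=:\gamma^2.$$

Take $D=2^w$, $L=2^{aw/2}$ and $\delta=2B$. As $a\ge10$,
$$\frac{4DL\delta}{\gamma^2}=32B\,2^{(2-0.3a)w}\le32B\,2^{-w}\le1.$$
Lemma A.2 now gives $Z\le4|O'|\le12B(|O|+n_{a+1})$. Combining this with (8) yields
$$n_a\le6912\,B^2(w+1)\,2^{\kappa_a}\big(|O|+n_{a+1}\big),$$
which implies the result for large $B$. ∎

**Theorem A.5 (Global estimate).** *There is an absolute constant $C_1$ such that, for all sufficiently large $B$ and all $N$, $O$ and $k$, the number of $(O,k)$-cheap times is at most*
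$$(|O|+N)\,2^{\,k+C_1B^{2/3}\log B}.$$

*Proof.* If $k>B$ this holds because $|\Lambda|=N2^B$. Otherwise, use Theorem A.4 at the good levels. At the bad levels use $|O|+n_a\le2^{\beta_a}(|O|+n_{a+1})$. Multiplying these inequalities, and applying (7) and Lemma A.3, gives
$$\log n\le\log(|O|+N)+k+3A\log B+O(w^2\log B).$$
Both $A$ and $w^2$ are $O(B^{2/3})$, so (6) completes the proof. ∎

## Appendix B. Proof of Theorem 4.1

We continue to take $\varepsilon=1$. Here $k$ again denotes the average cost from Section 2.2. Norms are $L^2$ norms with respect to the Gaussians. Expectations and entropies refer to the forward pass and to auxiliary random choices.

### B.1 One Brownian motion for each record

Fix the backward pass that queries all of $\Lambda$ in decreasing order.

For each possible record $m$, choose a forward pass $\tau_m$ that minimises $|S(\tau)|$ subject to $M(\tau)=m$. Let $W^m$ be the Brownian motion provided for $\tau_m$ by Definition 2.1. Extend $(\xi_j)$ to an orthonormal basis of the closed span of the $\xi_j$ and the $W^m_t$, $t\in\Lambda$.

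Given any $\tau$ with record $m$, put $O_0=S(\tau_m)$. This set depends only on the record, and $|O_0|\le|S(\tau)|$. For $t\in\tau$,
$$W^m_t=\big[W^m_t-X'_t(\tau_m)\big]+\big[X'_t(\tau_m)-X'_t(\tau)\big]+\big[X'_t(\tau)-X_t(\tau)\big]+X_t(\tau).$$
The first bracket has norm at most 1, and the third has norm at most 2. In the second bracket the terms $U_t$ from (1) cancel, since the records agree. So this bracket and the final term lie in $V(\tau_m)+V(\tau)$. Thus
$$\big\|W^m_t-\Pi_{O_0\cup S(\tau)}W^m_t\big\|\le3\qquad(t\in\tau). \tag{9}$$
For an exact sampler the left side is zero.

### B.2 The chain rule

Let $t_1,\dots,t_N$ be the points of $\mathcal T$ in a uniformly random order. In each of the two cases below we construct sets $O_0\subset O_1\subset\dots\subset O_N$. Writing $k_i=|O_i\setminus O_{i-1}|$, they will have the following properties, for some constants $\bar k\ge k$ and $\lambda,E\ge0$.

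1. The set $O_i$ is a function of $M,t_1,\dots,t_i$ and of independent auxiliary randomness.
2. $\sum_i\mathbb Ek_i\le N\bar k$.
3. Given $(M,O_{i-1},k_i)$, the time $t_i$ has at most $(|O_{i-1}|+N)2^{\lambda k_i+E}$ possible values.

By properties 1 and 3,
$$H(t_i\mid M,t_1,\dots,t_{i-1})\le H(t_i\mid M,O_{i-1})\le H(k_i)+\mathbb E\log(|O_{i-1}|+N)+\lambda\mathbb Ek_i+E.$$

We now sum over $i$, using Jensen's inequality and the following facts.

- A nonnegative integer variable with mean $x$ has entropy at most $\log(e(x+1))$.
- $\mathbb E|O_{i-1}|\le2N\bar k$, by property 2 and the bound $|O_0|\le|S(\tau)|$.
- $H(M)\le N\mu$, because the records are prefix-free.
- $H(t_1,\dots,t_N)=H(\mathcal T)+\log N!\ge H(\mathcal T)+N\log(N/e)$.

This gives
$$\frac{H(\mathcal T)}N+\log\frac Ne\le\mu+\log\big(e(\bar k+1)\big)+\log\big(N(2\bar k+1)\big)+\lambda\bar k+E.$$
Since $1+2\log e<4$, we conclude that
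$$\frac{H(\mathcal T)}N\le\mu+\lambda\bar k+2\log(\bar k+1)+4+E. \tag{10}$$

### B.3 Exact samplers

Let $O_i$ be the union of $O_{i-1}$ with the support of $W^M_{t_i}$. Property 1 is immediate. By the exact form of (9), every added index lies in $S(\tau)$, so property 2 holds with $\bar k=k$.

Apply Lemma 4.2 to the times whose supports have at most $k_i$ indices outside $O_{i-1}$. This gives property 3 with $\lambda=2$ and $E=0$. Then (10) is precisely (3).

### B.4 Approximate samplers

We have $H(\mathcal T)\le\log\binom{N2^B}N\le N(B+2)$. So in proving (2) we may assume that $k\le B+2$ and, after enlarging $C$, that $B$ is large.

Supports may now be infinite, and property 1 forbids us from consulting $S(\tau)$. Instead we sample indices in proportion to their energy. Start from $O=O_{i-1}$. While the residual $r=(I-\Pi_O)W^M_{t_i}$ has norm greater than $B$, add to $O$ a random index $j$, chosen with probability $r(j)^2/\|r\|^2$. Let $O_i$ be the final set. This construction has property 1.

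Each chosen index is new. Condition on $\tau$, its ordering and all earlier choices. By (9), the indices outside $S(\tau)$ carry at most $9$ of the residual energy $\|r\|^2>B^2$. So the next index lies in $S(\tau)$ with probability at least $1-9/B^2$.

Over all $N$ stages, at most $|S(\tau)|$ chosen indices lie in $S(\tau)$. Hence the procedure terminates almost surely, and
$$\sum_i\mathbb Ek_i\le\frac{Nk}{1-9/B^2}\le N(k+1).$$
This is property 2 with $\bar k=k+1$.

By construction $t_i$ is $(O_{i-1},k_i)$-cheap for the vectors $v_t=W^M_t$. Theorem A.5 therefore gives property 3 with $\lambda=1$ and $E=C_1B^{2/3}\log B$. Substituting into (10),
$$\frac{H(\mathcal T)}N\le\mu+k+2\log(B+4)+5+C_1B^{2/3}\log B,$$
which proves (2). ∎
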